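\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\up}{up}

\begin{document}

\title{A Short Proof of Sufficient Conditions for AR-OPF Exactness via an Invariant Box in Radial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The flexibility offered by a distribution grid must be realizable under the AC power flow equations. For radial networks with line shunts, Liu and Paolone certify this through four sufficient conditions for exactness of the augmented relaxed optimal power flow (AR-OPF). Their proof, however, follows an infinite load-flow iteration and imports two lemmas and a Jacobian estimate from Nick et al. This paper gives a short, self-contained proof under the same conditions, including the tacit one that the slack voltage does not exceed the upper voltage limit. The auxiliary current bound is held fixed. One explicit box of squared currents then respects every operating limit and is mapped into itself by the power flow equations, which yields both feasibility recovery and exactness. The accompanying interior-feasibility result for flexibility regions is also reproved, under its original conditions, by a single homotopy in a disk. One clause of the printed theorem is false: the exact optimum is feasible for the original OPF, but a 2-node example shows that it need not be optimal for it.
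\end{abstract}

\section{Introduction}

Distribution system operators (DSOs) increasingly supply active and reactive power services to transmission system operators (TSOs). The exchanges on offer are summarized by a flexibility region (FR), whose boundary is usually traced by solving many optimal power flow (OPF) problems. Second-order cone relaxation makes these problems convex, but a relaxed solution may contain losses that no physical current produces. An FR obtained in this way can be trusted when the relaxation is known to be exact. It is therefore useful to have exactness certificates whose proofs can be checked in full with little effort.

\subsection{Exactness Proofs for Radial Networks}

Farivar and Low \cite{farivar} proved exactness when loads have no upper bounds. Gan et al.\ \cite{gan} allowed bounded loads, under a condition on the network parameters, by placing the upper voltage limit on a lossless approximation. Nick et al.\ \cite{nick} added line shunts and ampacity limits. They restricted the original problem (O-OPF) to an augmented one (A-OPF), and proved that its relaxation (AR-OPF) is exact under five matrix conditions. These formulations are compared in \cite{bobo}. More recently, Dai \cite{dai} derived exactness certificates from the signs of multipliers, in a model without shunts.

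The closest work is that of Liu and Paolone \cite{liu}, who replaced the five conditions by four, (C1')--(C4'), and applied the result to FRs. As in \cite{nick}, they start a load-flow iteration at the relaxed point, bound its increments and sum the bounds. The increment bound is quoted from the proof of Lemma III of \cite{nick}. Feasibility of the limit is delegated to Lemmas I and II of \cite{nick}, the first of which constructs new auxiliary variables. To our knowledge, no other proof of their theorem is available.

The tools used here are classical. Self-mapped polytopes certify power flow feasibility in \cite{nguyen,lee}. Componentwise contractions, and error bounds centered at the first iterate, are standard in numerical analysis \cite{ortega,shintani}. Finding a fixed point by minimizing the displacement is the usual proof of Edelstein's theorem \cite{edelstein}. No result of these works is assumed below.

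\subsection{Contribution of the Paper}

We work in the model of \cite{liu,nick}, with the slack voltage at most the upper voltage limit (see Section~\ref{sec-not}). The contributions are the following.
\begin{enumerate}
\item \textit{Short exactness proof:} Feasibility recovery under (C1')--(C3'), and exactness under (C1')--(C4'), follow from one elementary lemma and one invariant box. There is no iteration or differentiation, and no new current bound is constructed.
\item \textit{Short interior-feasibility proof:} Under (C1')--(C3') and the condition (C4'-FR) of \cite{liu}, with loss weight at least one, the region enclosed by the traced boundary is shown to be AC feasible without sending that weight to infinity.
\item \textit{Correction of one clause:} Theorem 1 of \cite{liu} also asserts that AR-OPF optima are optimal for O-OPF. We give a counterexample to this clause and prove all the others.
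\end{enumerate}

\section{Problem Statement}

\subsection{Notations and Definitions}\label{sec-not}

As in \cite{liu}, a label beginning with ``R.'' points to \cite{nick}. The network is a tree on the buses $0,\dots,L$. The slack bus $0$ has fixed squared voltage $v_0$, and its only neighbor is bus $1$. Line $l$ joins bus $l$ to its parent $\up(l)$. It has series impedance $z_l=r_l+jx_l\ne0$ and shunt susceptance $b_l$ at each end, with $r_l,x_l,b_l\ge0$. Bus $l$ absorbs $s_l=p_l+jq_l$.

Set $\mathbf G_{k,l}=1$ if $k=\up(l)$ and $\mathbf G_{k,l}=0$ otherwise, for $1\le k,l\le L$. Row $l$ of $\mathbf H=(\mathbf I-\mathbf G)^{-1}\ge\mathbf I$ is the indicator of the subtree rooted at $l$. The vector $B=b+\mathbf Gb$ lists the total shunt susceptance at each bus. We write $\mathbf 1$ for the all-ones vector and $e_1$ for the first unit vector. Absolute values, squares and inequalities are entrywise. \emph{An inequality between complex numbers means that it holds for both the real and the imaginary parts.}

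All operating limits are finite, $v^{\min}>0$, and $0<v_0\le v^{\max}$. The last inequality is tacit in \cite{liu}, whose constant $\varrho_1$, recalled in \eqref{eq-pi}, bounds the slack-side shunt power $b_1v_0$ by $b_1v^{\max}$. We use it for nothing else. It can be dropped if $b_1=0$, or if $b_1v_0$ replaces $b_1v^{\max}$ in \eqref{eq-pi}.

Given $s$, squared series currents $g\in\mathbb R^L$ and squared voltages $w\in\mathbb R^L$, with $w_0:=v_0$, power balance determines the flows from the leaves upward:
\begin{equation}\label{eq-flows}
\begin{aligned}
S^b_l&=s_l+\textstyle\sum_m\mathbf G_{l,m}S^t_m, & S^e_l&=S^b_l-jb_lw_l,\\
S^c_l&=S^e_l+z_lg_l, & S^t_l&=S^c_l-jb_lw_{\up(l)}.
\end{aligned}
\end{equation}
The superscripts $t,b$ mark the top and bottom terminals of a line, and $c,e$ the entry and exit of its series element. We write $S=P+jQ$ and denote all $4L$ flows together by $S(g,w)$. The signs in \eqref{eq-flows} show that
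\begin{equation}\label{eq-mono}
g\le g',\ \ w\ge w'\quad\Longrightarrow\quad S(g,w)\le S(g',w').
\end{equation}
The voltage equation for a pair $(g,w)$ is
\begin{equation}\label{eq-volt}
w_l=w_{\up(l)}-2\Re\bigl(z_l^*S^c_l(g,w)\bigr)+|z_l|^2g_l .
\end{equation}

\subsection{Original, Augmented and Relaxed Problems}

All three problems minimize
$$
J=\textstyle\sum_l\mathcal C(p_l,q_l)+\mathcal C^e(P_1^t),
$$
where $\mathcal C^e$ is strictly increasing. In each of them, $s^{\min}\le s\le s^{\max}$, the pair $(f,v)$ satisfies \eqref{eq-volt}, and $S=S(f,v)$. The O-OPF further requires, on every line,
\begin{equation}\label{eq-AC}
f_l=|S^c_l|^2/v_{\up(l)}=|S^e_l|^2/v_l ,
\end{equation}
together with the voltage and ampacity limits
\begin{equation}\label{eq-limits}
\begin{gathered}
v^{\min}\le v_l\le v^{\max},\\
|S^b_l|^2\le I_l^{\max}v_l,\qquad |S^t_l|^2\le I_l^{\max}v_{\up(l)}.
\end{gathered}
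\end{equation}

The A-OPF has additional variables $\bar f$ and $\bar v$, where $(0,\bar v)$ satisfies \eqref{eq-volt}. Its auxiliary flows (R.11) are two more values of the same map:
$$
\hat S=S(0,\bar v),\qquad \bar S=S(\bar f,v).
$$
For $\sigma\in\{b,e,c,t\}$ put
$$
N^\sigma_l=\max\{(\hat P^\sigma_l)^2,(\bar P^\sigma_l)^2\}+\max\{(\hat Q^\sigma_l)^2,(\bar Q^\sigma_l)^2\}.
$$
The A-OPF keeps \eqref{eq-AC} and replaces \eqref{eq-limits} by (R.11.d), (R.11.e) and (R.12.c)--(R.12.g), which read
\begin{subequations}\label{eq-aug}
\begin{align}
v^{\min}&\le v_l, & \bar v_l&\le v^{\max},\label{eq-aug-v}\\
N^e_l&\le\bar f_lv_l, & N^c_l&\le\bar f_lv_{\up(l)},\label{eq-aug-f}\\
N^b_l&\le I^{\max}_lv_l, & N^t_l&\le I^{\max}_lv_{\up(l)},\label{eq-aug-I}\\
S^t_l&\le\bar S^t_l, & \bar S^t_l&\le S^{\max}_l.\label{eq-aug-S}
\end{align}
\end{subequations}
Here $S^{\max}=P^{\max}+jQ^{\max}$ is given. The AR-OPF is the A-OPF with \eqref{eq-AC} relaxed to
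\begin{equation}\label{eq-cone}
f_l\ge|S^c_l|^2/v_{\up(l)}.
\end{equation}

\section{AR-OPF Exactness via an Invariant Box}

The conditions involve the following data from \cite{nick}. Let
$$
P^{\min}+jQ^{\min}=\mathbf Hs^{\min}-jv^{\max}\mathbf H\diag(b)(\mathbf I+\mathbf G^\top)\mathbf 1,
$$
call this vector $S^{\min}$, and define
\begin{equation}\label{eq-pi}
\begin{aligned}
\pi_l&=\max\{P_l^{\max},\,|P_l^{\min}|\}/v^{\min},\\
\varrho_l&=\max\{Q_l^{\max}+b_lv^{\max},\,|Q_l^{\min}|\}/v^{\min}.
\end{aligned}
\end{equation}
The matrices are
\begin{align*}
\mathbf A&=\mathbf H\diag(r),\qquad \mathbf M=2\diag(x)\mathbf H\diag(B),\\
\mathbf K&=2\diag(r)\mathbf A+2\diag(x)\mathbf H\diag(x)-\diag(|z|^2),\\
\mathbf D&=(\mathbf I-\mathbf G^\top-\mathbf M)^{-1}\mathbf K,\\
\mathbf F&=\mathbf H\diag(x)+\mathbf H\diag(B)\mathbf D,\\
\mathbf E&=2\diag(\pi)\mathbf A+2\diag(\varrho)\mathbf F+\diag(\pi^2+\varrho^2)\mathbf D.
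\end{align*}
Finally, $\mathbf R=\sum_{k\ge1}\mathbf E^k$, $\mathbf a_P^\top=e_1^\top\mathbf A$ and $\mathbf a_Q^\top=e_1^\top\mathbf F$.

\subsection{Sufficient Conditions for AR-OPF Exactness}

With $\rho$ denoting the spectral radius, the conditions of \cite{liu} are
\begin{align}
&\rho(\mathbf H^\top\mathbf M)<1;\tag{C1'}\label{C1}\\
&\rho(\mathbf E)<1;\tag{C2'}\label{C2}\\
&\mathbf D\mathbf R\le\mathbf D;\tag{C3'}\label{C3}\\
&\mathbf a_P^\top\mathbf R<\mathbf a_P^\top.\tag{C4'}\label{C4}
\end{align}
Since $\mathbf H\ge\mathbf I$, we have $\mathbf K\ge0$. Under \eqref{C1}, $\mathbf D=\sum_{k\ge0}(\mathbf H^\top\mathbf M)^k\mathbf H^\top\mathbf K$, so $\mathbf D,\mathbf F,\mathbf E\ge0$. Under \eqref{C2}, $\mathbf R$ is finite and
\begin{equation}\label{eq-R}
0\le\mathbf R=\mathbf E(\mathbf I+\mathbf R)=(\mathbf I+\mathbf R)\mathbf E.
\end{equation}

We begin by eliminating the linear equations, as in \cite{nick}. Summing \eqref{eq-flows} over subtrees gives
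\begin{equation}\label{eq-Sc}
S^c(g,w)=\mathbf H\bigl(s+\diag(z)g-j\diag(B)w\bigr),
\end{equation}
which turns \eqref{eq-volt} into
$$
(\mathbf I-\mathbf G^\top-\mathbf M)w=v_0e_1-2\Re\bigl(\diag(z^*)\mathbf Hs\bigr)-\mathbf Kg .
$$
Hence $\bar v$ and $\hat S$ depend only on $s$, and \eqref{eq-volt} has a unique solution $w=V(g)$, with
\begin{equation}\label{eq-affine}
V(g)=\bar v-\mathbf Dg,\quad S^c(g,V(g))=\hat S^c+(\mathbf A+j\mathbf F)g .
\end{equation}
A point of AR-OPF is thus a triple $(s,f,\bar f)$. Where $V(g)>0$, define
$$
\phi_l(g)=|S^e_l(g,V(g))|^2/V_l(g).
$$
Multiplying \eqref{eq-volt} by $g_l$ and using $S^e_l=S^c_l-z_lg_l$ gives $g_lw_{\up(l)}-|S^c_l|^2=g_lw_l-|S^e_l|^2$. Therefore \eqref{eq-cone} says $f\ge\phi(f)$, and \eqref{eq-AC} says $f=\phi(f)$.

\begin{theorem}[Liu and Paolone]\label{thm}
Consider a network as in Section~\ref{sec-not}.
\begin{enumerate}
\item Assume \eqref{C1}--\eqref{C3}. If $(s,f,\bar f)$ is feasible for AR-OPF, then some $(s,f^\star,\bar f)$ is feasible for A-OPF. It satisfies \eqref{eq-AC} and \eqref{eq-limits}, so it is feasible for O-OPF as well.
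\item Assume also \eqref{C4}. Then each AR-OPF optimum satisfies \eqref{eq-AC} on all lines, is optimal for A-OPF, and is feasible for O-OPF.
\end{enumerate}
\end{theorem}

In \cite{liu}, Item 2) claims optimality for O-OPF in place of feasibility. Section~\ref{sec-example} refutes that claim, which Theorem R.I does not make. That $\bar f$ can be kept in Item 1) is a small addition, and it is what makes the proof short.

Fix a feasible point $(s,f,\bar f)$ of AR-OPF. Call $g\ge0$ \emph{admissible} if $(s,g,\bar f)$ satisfies \eqref{eq-aug}, whether or not it satisfies \eqref{eq-cone}. In particular, $f$ is admissible.

\begin{lemma}\label{lem}
Assume \eqref{C1}.
\begin{enumerate}
\item[(a)] If $0\le g\le\bar f$ and $\mathbf Dg\le\mathbf Df$, then $g$ is admissible.
\item[(b)] At an admissible $g$, the limits \eqref{eq-limits} hold and $0\le\phi(g)\le\bar f$.
\item[(c)] If $g,h$ are admissible, then $|\phi(g)-\phi(h)|\le\mathbf E|g-h|$.
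\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) We have $V(f)\le V(g)\le\bar v$, so \eqref{eq-mono} gives
$$
\hat S\le S(g,V(g))\le S(\bar f,V(g))\le S(\bar f,V(f)).
$$
Replacing $f$ by $g$ therefore preserves \eqref{eq-aug-S}. It lowers no voltage. It raises no $N^\sigma_l$, since the new $\bar S$ lies between $\hat S$ and the old $\bar S$. So it preserves \eqref{eq-aug-v}--\eqref{eq-aug-I} too.

(b) Let $v,S,\bar S,N$ refer to $(s,g,\bar f)$. From $g\ge0$ we get $v\le\bar v$, and then $\hat S\le S$ by \eqref{eq-mono}. As $S$ and $\bar S$ use the same voltages, \eqref{eq-flows} and \eqref{eq-aug-S} give
\begin{gather*}
\bar S^c-S^c=\bar S^t-S^t\ge0,\\
\bar S^e-S^e=\bar S^b-S^b=\mathbf G(\bar S^t-S^t)\ge0 .
\end{gather*}
Thus $\hat S\le S\le\bar S$, and so $|S^\sigma_l|^2\le N^\sigma_l$. Both claims now follow from \eqref{eq-aug-v}--\eqref{eq-aug-I}.

(c) At an admissible point,
$$
S^{\min}\le\hat S^c=\hat S^e\le S^e\le S^c\le S^{\max}+jv^{\max}b .
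$$
The first inequality follows from \eqref{eq-Sc}, $\bar v\le v^{\max}$ and $\mathbf HB\le\mathbf H\diag(b)(\mathbf I+\mathbf G^\top)\mathbf 1$, which holds because $(\mathbf HB)_l$ counts $b_l$ once and each $b_m$ strictly below $l$ twice. The last one follows from \eqref{eq-aug-S} and $v_{\up(l)}\le v^{\max}$. Hence $|P^e_l|/v_l\le\pi_l$ and $|Q^e_l|/v_l\le\varrho_l$.

By \eqref{eq-affine}, the affine functions $P^e$, $Q^e$, $-V$ of $g$ have the nonnegative coefficient matrices $\mathbf A-\diag(r)$, $\mathbf F-\diag(x)$, $\mathbf D$. Their values at $g$ and $h$ therefore differ by at most $\mathbf A|g-h|$, $\mathbf F|g-h|$, $\mathbf D|g-h|$. Apply the identity
$$
\frac{\xi^2}{u}-\frac{\eta^2}{u'}=\Bigl(\frac{\xi}{u}+\frac{\eta}{u'}\Bigr)(\xi-\eta)-\frac{\xi}{u}\,\frac{\eta}{u'}\,(u-u')
$$
to the two terms of $\phi_l=(P^e_l)^2/V_l+(Q^e_l)^2/V_l$. They change by at most the $l$th entries of $(2\pi_l\mathbf A+\pi_l^2\mathbf D)|g-h|$ and $(2\varrho_l\mathbf F+\varrho_l^2\mathbf D)|g-h|$. These add up to $(\mathbf E|g-h|)_l$.
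\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm}, Item 1)]
Let $d=f-\phi(f)\ge0$, and consider the compact box
$$
\mathcal B=\bigl\{g:\ 0\le g\le\bar f,\ \ |g-\phi(f)|\le\mathbf Rd\bigr\}.
$$
It contains $\phi(f)$ by Lemma~\ref{lem}(b). Every $g\in\mathcal B$ satisfies
\begin{equation}\label{eq-key}
g\le f-(\mathbf I-\mathbf R)d .
\end{equation}
Multiplying by $\mathbf D\ge0$ and using \eqref{C3} gives $\mathbf Dg\le\mathbf Df$, so $g$ is admissible by (a). Then $0\le\phi(g)\le\bar f$ by (b), while (c) and \eqref{eq-R} give
$$
|\phi(g)-\phi(f)|\le\mathbf E|g-f|\le\mathbf E(d+\mathbf Rd)=\mathbf Rd .
$$
Thus $\phi$ maps $\mathcal B$ continuously into itself.

Brouwer's theorem would now give a fixed point, but compactness suffices. Let $f^\star$ minimize $\mu(g)=\mathbf 1^\top(\mathbf I+\mathbf R)|g-\phi(g)|$ on $\mathcal B$, and put $\delta=|f^\star-\phi(f^\star)|$. By (c) and \eqref{eq-R},
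$$
\mu(f^\star)\le\mu(\phi(f^\star))\le\mathbf 1^\top(\mathbf I+\mathbf R)\mathbf E\delta=\mu(f^\star)-\mathbf 1^\top\delta .
$$
Hence $\delta=0$, which is \eqref{eq-AC}. Being admissible, $f^\star$ satisfies \eqref{eq-aug}, and by (b) also \eqref{eq-limits}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm}, Item 2)]
Let $(s,f,\bar f)$ be optimal, and take $d$ and $f^\star$ as above. If $d\ne0$, then \eqref{eq-key}, $\mathbf a_P\ge0$ and \eqref{C4} give
\begin{equation}\label{eq-decrease}
\mathbf a_P^\top(f^\star-f)\le-\mathbf a_P^\top(\mathbf I-\mathbf R)d<0 .
\end{equation}
By \eqref{eq-affine}, the feasible point $(s,f^\star,\bar f)$ then has a smaller $P^t_1$ and hence a smaller cost, which is impossible. So $d=0$, and the optimum is feasible for A-OPF. It is optimal for A-OPF because AR-OPF relaxes that problem, and it is feasible for O-OPF by Lemma~\ref{lem}(b).
\end{IEEEproof}

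\subsection{Objectives Involving Slack Bus Reactive Power}

The box does not depend on the objective, so it also covers the linear objectives used for boundary tracing in \cite{liu}.

\begin{corollary}\label{cor}
Replace $\mathcal C^e(P_1^t)$ by $\alpha P^t_1+\beta Q^t_1$ with $\alpha,\beta\ge0$, and let $\mathbf c=\alpha\mathbf a_P+\beta\mathbf a_Q$. If \eqref{C1}--\eqref{C3} hold and $\mathbf c^\top\mathbf R<\mathbf c^\top$, then the conclusion of Theorem~\ref{thm}, Item 2), holds.
\end{corollary}

\begin{IEEEproof}
Since $S^t_1=S^c_1-jb_1v_0$, \eqref{eq-affine} shows that for fixed $s$ the cost is $\mathbf c^\top f$ plus a constant. Use \eqref{eq-decrease} with $\mathbf c\ge0$ in place of $\mathbf a_P$.
\end{IEEEproof}

\section{Interior Feasibility of the Traced FR}

Let $\mathcal Y_{\rm AC}$ be the set of exchanges $y=(P^t_1,Q^t_1)$ attained at feasible points of O-OPF. For a loss weight $\varepsilon\ge1$ and each angle $\gamma$, the method of \cite{liu} minimizes
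\begin{equation}\label{eq-trace}
(\varepsilon+\cos\gamma)P^t_1+(\varepsilon+\sin\gamma)Q^t_1-\varepsilon\textstyle\sum_l(p_l+q_l)
\end{equation}
over the feasible set $\mathcal X$ of AR-OPF. With $\mathbf u^\top=\mathbf a_P^\top(\mathbf I-\mathbf R)$ and $\mathbf t^\top=\mathbf a_Q^\top(\mathbf I-\mathbf R)$, the condition imposed there is
\begin{equation}
\varepsilon(u_k+t_k)>\sqrt{u_k^2+t_k^2}\quad\text{for all }k.\tag{C4'-FR}\label{CFR}
\end{equation}

\begin{proposition}[Proposition 3 of \cite{liu}]
Let $\mathcal X\neq\varnothing$ and $\varepsilon\ge1$, and assume \eqref{C1}--\eqref{C3} and \eqref{CFR}. Then the optimal exchange for \eqref{eq-trace} is unique and describes a continuous closed curve $\Gamma$ as $\gamma$ varies. The set $\mathcal Y_{\rm AC}$ contains $\Gamma$ and every point around which $\Gamma$ has nonzero winding number.
\end{proposition}

\begin{IEEEproof}
Flows and voltages are affine in $(s,f,\bar f)$, and $\xi^2/u$ is convex for $u>0$, so $\mathcal X$ is closed and convex. It is also bounded: $s$ is bounded, and by \eqref{eq-flows} and \eqref{eq-aug-S} both $z_lf_l$ and $z_l\bar f_l$ lie between $0$ and $S_l^{\max}-\hat S^t_l$.

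For $\lambda$ in the disk $\|\lambda\|_2\le1/\varepsilon$, minimize over $\mathcal X$ the function
$$
J_\lambda=(1+\lambda_1)P^t_1+(1+\lambda_2)Q^t_1-\textstyle\sum_l(p_l+q_l).
$$
On the boundary circle this is \eqref{eq-trace} divided by $\varepsilon$. Throughout the disk, $1+\lambda_i\ge0$, and \eqref{CFR} with the Cauchy--Schwarz inequality gives $(1+\lambda_1)\mathbf u+(1+\lambda_2)\mathbf t>0$. By Corollary~\ref{cor}, every minimizer satisfies \eqref{eq-AC} and has its exchange in $\mathcal Y_{\rm AC}$.

The midpoint of two minimizers is a minimizer, so all three satisfy $v_0f_1=|S^c_1|^2$. Strict convexity of $|\cdot|^2$ forces them to share $S^c_1$. Hence the optimal exchange $y(\lambda)$ is unique. It is continuous because $\mathcal X$ is compact and, when $\lambda^{(n)}\to\lambda$, every cluster point of corresponding minimizers minimizes $J_\lambda$.

Shrinking the boundary circle to its center now contracts $\Gamma$ to the point $y(0)$ inside $\mathcal Y_{\rm AC}$. So $\Gamma$ has winding number zero around each point outside $\mathcal Y_{\rm AC}$.
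\end{IEEEproof}

\section{Numerical Example}\label{sec-example}

The following 2-node network shows that an AR-OPF optimum need not be optimal for O-OPF. All values are exact. Take $L=1$, $J=P^t_1$ and
\begin{gather*}
r=x=0.05,\quad b=0,\quad -1.2\le p\le0,\quad q=-0.05,\\
v_0=1,\quad v^{\min}=0.8,\quad v^{\max}=1.105,\\
I^{\max}=1.44,\quad P^{\max}=Q^{\max}=1.2 .
\end{gather*}
Then $\mathbf M=0$, $\mathbf D=0.005$, $\mathbf A=\mathbf F=0.05$, $\pi=\varrho=1.5$ and $\mathbf E=0.3225$. Thus $\mathbf R<1$, and \eqref{C1}--\eqref{C4} hold.

The AR-OPF is feasible, for instance at $p=0$ and $f=\bar f=1$, and it has an optimum by compactness. The constraint $\bar v=1.005-0.1p\le1.105$ forces $p\ge-1$, and $f\ge|s|^2/v>0$. Every feasible point of AR-OPF therefore has
$$
J=p+0.05f>-1 .
$$
Now take $p=-1.05$ and $f=1$. Then $S^t_1=-1$ and $v=|S^b_1|^2=1.105$, so \eqref{eq-AC} and \eqref{eq-limits} hold. This point is feasible for O-OPF and has $J=-1$. Hence no AR-OPF optimum is optimal for O-OPF. The gap is caused by imposing the upper voltage limit on $\bar v$.

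\section{Discussion}

Several ingredients are inherited. The affine formulas \eqref{eq-affine}, the bounds $\hat S\le S\le\bar S$, the role of $\mathbf E$ as a Lipschitz matrix and the comparison with a cheaper load flow are those of \cite{nick}. A radius of the form $\mathbf Rd$ appears in \cite{liu} as a bound on the tail of the iteration. The midpoint and winding-number arguments are also in \cite{liu}, and uniqueness from convexity and exactness appears earlier in \cite{gan}.

The simplification has three sources. First, $S$, $\hat S$ and $\bar S$ are values of one monotone map, so the old $\bar f$ remains valid when voltages rise. The construction of a new $\bar f$ in Lemma R.I is replaced by the one chain of inequalities in Lemma~\ref{lem}(a). Second, the bound by $\mathbf E$ is justified only while flows and voltages stay in the ranges defining $\pi$ and $\varrho$. An iterative proof must maintain these ranges along with its increment bounds, as in (R.21)--(R.28). Here they hold on all of $\mathcal B$, and the single inequality \eqref{eq-key} gives both the voltage bound and the decrease in cost. Third, an algebraic identity replaces the Jacobian estimate (R.62).

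For the FR, the disk contains all larger loss weights together with their limit. The monotonicity and uniform-contraction results, Propositions 1 and 2 of \cite{liu}, are then not needed.

\section{Conclusion}

For radial networks with shunts and $v_0\le v^{\max}$, feasibility recovery under (C1')--(C3') and AR-OPF exactness under (C1')--(C4') were proved from the model equations, using only entrywise inequalities and the existence of a minimum on a compact box. With (C4'-FR) in place of (C4'), the same box and one homotopy give AC feasibility of the traced region. The exact optimum solves the augmented problem and is feasible for the original one, but these conditions do not make it optimal for the original one.

\end{document}
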